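# Unbiased coefficients through Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian regression with random covariates, least squares is unbiased, but it needs more observations $N$ than covariates $D$. Inverse regression with a diagonal residual covariance works in any dimension, at the price of a bias. We ask whether this price has to be paid. With $L<D$ responses and all parameters unknown, we prove that the forward coefficients have an exactly unbiased estimator if and only if $N\ge L+2$, however large $D$ is. The best such estimator is explicit, and its variance is finite if and only if $2N\ge D+L+2$. The exact threshold is obtained for every moment of order between one and two. For large $N$ and bounded signal to noise ratio, the prediction risk has no peak at $D=N$ and stays bounded up to the last dimension in which it is finite.

## 1. Introduction

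Consider the regression of a response $Y\in\mathbb R^L$ on centered Gaussian covariates $X\in\mathbb R^D$ with unknown covariance $\Gamma^\star$:
$$Y=A^\star X+\varepsilon,\qquad \varepsilon\sim\mathcal N_L(0,\Sigma^\star).$$
From $N$ observations, the least squares estimator of $A^\star$ is unbiased when $N\ge D+1$ and has a finite variance when $N\ge D+2$. With fewer observations, one usually regularizes, which introduces a bias. For the Lasso, this bias can be removed asymptotically under sparsity assumptions [13].

Inverse regression [2] takes another route: it models $X$ given $Y$ and then converts the fitted parameters. Rates of convergence in high dimension are given in [3], and a class of such indirect estimators of $A^\star$ is proposed in [9]. Devijver and Perthame [5] assume that the inverse residuals have independent coordinates. Their estimator can then be computed for $D\gg N$, and they derive confidence and prediction regions as $N\to\infty$ with $D$ fixed. The conversion is nonlinear, so it does not preserve unbiasedness.

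In this paper, we ask whether $A^\star$ can be estimated *without any bias* in the model of [5] when least squares is no longer available, and whether such an estimator can be accurate.

The closest result we know is due to Wiesel, Eldar and Hero [11], who find the best unbiased estimator of the precision matrix in a decomposable graphical model. It applies here and estimates each factor of $A^\star=P^{-1}B$, where $P$ and $-B$ are blocks of the joint precision matrix, but it does not estimate the ratio. The unbiased regression estimators of [4] modify the sampling distribution and use at least $D$ points. Scalar ratios have been treated by Laplace inversion [10], often with discouraging results. The unbiased estimator has infinite variance in linear calibration [12], and no moment of order above one with a single instrumental variable [1].

We answer the question for all $N$ and all $D>L$. For $1\le p\le2$, an unbiased estimator with a finite moment of order $p$ exists exactly when
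$$N\ge L+2\qquad\text{and}\qquad p\,(D-N+1)<D-L+1. \tag{1}$$
Thus three observations suffice for a scalar response in any dimension, and a finite variance requires about half the sample needed by least squares. No sparsity is assumed.

The construction starts from Laplace inversion, which here leads to a symmetric hyperbolic system on the cone of positive matrices. We solve it with the Riesz integrals of Gårding [7] and bound the solution by the energy method of Friedrichs [6]. The sharp threshold comes from combining this method with the equivariance of the regression problem.

Section 2 presents the model and the estimator. Criterion (1) is established in Section 3, the prediction risk is studied in Section 4, and Section 5 discusses what remains open. Technical proofs are in Appendix A, and Appendix B gives elementary formulae for $L=1$.

## 2. Inverse regression model

### 2.1. Inverse and forward parameters

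Throughout, $D>L\ge1$. We observe $N$ independent copies of
$$Y\sim\mathcal N_L(0,\Gamma),\qquad X\mid Y\sim\mathcal N_D(AY,\Sigma),\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_D^2).$$
The parameter $\theta=(\Gamma,A,\Sigma)$ is unknown, with $\Gamma,\Sigma\succ0$. Put
$$P=\Gamma^{-1}+A^\top\Sigma^{-1}A,\qquad B=A^\top\Sigma^{-1}=(b_1,\dots,b_D).$$
The forward parameters are $A^\star=P^{-1}B$, $\Sigma^\star=P^{-1}$ and $\Gamma^\star=\Sigma+A\Gamma A^\top$. An estimator is *unbiased* if it is integrable with mean $A^\star$ under every $\theta$.

Let $\mathbf Y\in\mathbb R^{N\times L}$ and $\mathbf X\in\mathbb R^{N\times D}$ be the data matrices, and set
$$S=\mathbf Y^\top\mathbf Y,\qquad C=\mathbf Y^\top\mathbf X=(c_1,\dots,c_D),\qquad t_j=(\mathbf X^\top\mathbf X)_{jj}.$$
The density of the sample is proportional to
$$\exp\Big\{-\tfrac12\operatorname{tr}(PS)+\operatorname{tr}(B^\top C)-\tfrac12\sum_j t_j/\sigma_j^2\Big\}. \tag{2}$$
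The natural parameter $(P,B,\Sigma^{-1})$ ranges over an open convex set, so $(S,C,t)$ is complete and sufficient. We write
$$\nu=N-L,\qquad m=2N-D-L-1.$$

### 2.2. Estimation

Suppose $N\ge L+2$. Let $z_j=c_j/\sqrt{t_j}$ and $r_j=S^{-1/2}z_j$ be the columns of $L\times D$ matrices $Z$ and $R$. Then $q_j=|r_j|^2$ is the uncentered coefficient of determination of the $j$th inverse regression. Define
$$\kappa(q)=(1-q)^{\nu/2-1}\mathbf 1_{q<1},\qquad \Pi(R)=\prod_k\kappa(q_k),\qquad h(S,Z)=(\det S)^{(\nu-1-D)/2}\,\Pi(R),$$
with $h=0$ unless $S\succ0$.

When $A=0$, the variables $S,t,r_1,\dots,r_D$ are independent. Each $r_j$ is then distributed as $L$ coordinates of a uniform unit vector of $\mathbb R^N$, so its density is proportional to $\kappa(|r|^2)$. By (2), the density of $(S,Z,t)$ under any $\theta$ is therefore proportional to
$$h(S,Z)\prod_jt_j^{N/2-1}\,\exp\Big\{-\tfrac12\operatorname{tr}(PS)+\sum_j\sqrt{t_j}\,b_j^\top z_j-\tfrac12\sum_jt_j/\sigma_j^2\Big\}. \tag{3}$$

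Let $\partial$ be the symmetric matrix of operators $\partial_{kl}=(1+\delta_{kl})\,\partial/\partial S_{kl}$. For a scalar function, $d\varphi=\frac12\operatorname{tr}(\partial\varphi\,dS)$. On a vector field, $(\partial G)_k=\sum_l\partial_{kl}G_l$. With $\operatorname{adj}$ the adjugate, define
$$\partial^{-1}F(S,Z)=\operatorname{adj}(\partial)\,(2\pi)^{-L}\int_{\mathbb R^{2\times L}}F(S-V^\top V,Z)\,dV .$$
The proposed estimator $\widetilde A^\star$ has columns
$$\widetilde A^\star_j=-\frac{\partial^{-1}\nabla_{z_j}h\,(S,Z)}{\sqrt{t_j}\;h(S,Z)} . \tag{4}$$
The integral has dimension $2L$, whatever $D$. The derivatives are ordinary ones if $\nu>2L+2$. Otherwise they are taken in the sense of distributions, and we prove that the result is a function.

### 2.3. Prediction of the response

An estimator $T$ predicts $Y_{N+1}$ by $TX_{N+1}$. Given the sample, the mean of $|P^{1/2}(Y_{N+1}-TX_{N+1})|^2$ equals $L+\mathcal L(T)$, where
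$$\mathcal L(T)=\operatorname{tr}\{P\,(T-A^\star)\,\Gamma^\star\,(T-A^\star)^\top\}.$$
For least squares, $\mathbb E\mathcal L=LD/(N-D-1)$ when $N\ge D+2$.

## 3. Theoretical study of the estimator

### 3.1. The operator $\partial$ and an energy inequality

Let $\mathcal S$ be the space of symmetric $L\times L$ matrices, $\mathcal Z$ the set of $L\times D$ matrices of rank $L$, and $\mathcal B=\{R\in\mathcal Z:\max_k|r_k|<1\}$.

**Definition 1.** A *profile* is a map $f:\mathcal Z\to\mathbb R^L$ which vanishes outside $\mathcal B$ and satisfies $f(OR)=Of(R)$ for all orthogonal $O$. It is *regular* if it is smooth and, for some $\epsilon>0$, vanishes whenever $\max_k|r_k|>1-\epsilon$.

To profiles $F^\circ$ and $G^\circ$ we attach the following fields on $\mathcal S\times\mathcal Z$, set to zero unless $S\succ0$:
$$F=(\det S)^{\frac{\nu-1-D}2}S^{-1/2}F^\circ(S^{-1/2}Z),\qquad G=(\det S)^{\frac{\nu-1-D}2}S^{1/2}G^\circ(S^{-1/2}Z). \tag{5}$$
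On their supports $S\succeq z_kz_k^\top$ for every $k$. Hence $S\succeq ZZ^\top/D$, so the supports avoid singular matrices.

**Proposition 1.** *On vector distributions on $\mathcal S\times\mathcal Z$ supported in $\{S\succeq0\}$, the operator $\partial^{-1}$ is a continuous two-sided inverse of $\partial$. If $F$ is given by (5) with a regular profile, then so is $G=\partial^{-1}F$.*

*Proof.* We have $\partial^{-1}F=\operatorname{adj}(\partial)(\mu*F)$, where $\mu$ is the image of $(2\pi)^{-L}dV$ under $V\mapsto V^\top V$. A Gaussian integral gives $\int e^{-\operatorname{tr}(PS)/2}\mu(dS)=1/\det P$, so $\det(\partial)\mu=\delta_0$. Convolution of distributions supported in the positive semidefinite cone is well defined, separately continuous, and commutes with derivatives. This proves the first claim.

Convolution with $\mu$ preserves smoothness. It also preserves the support condition, because adding a positive matrix to $S$ decreases each $z_k^\top S^{-1}z_k$. Finally, the two forms in (5) say that $(S,Z)\mapsto(gSg^\top,gZ)$ multiplies $F$ by $|\det g|^{\nu-1-D}g^{-\top}$ and $G$ by $|\det g|^{\nu-1-D}g$. The chain rule gives
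$$\partial\,[g^{-1}G(gSg^\top,gZ)]=g^\top(\partial G)(gSg^\top,gZ).$$
By uniqueness of the solution, the property of $F$ implies that of $G$. ∎

The next lemma is the main analytic tool. It is proved in Appendix A.1.

**Lemma 1 (Energy inequality).** *Let $W>0$ be smooth on $\mathcal B$, with $W(OR)=W(R)$ for all orthogonal $O$. Suppose that the symmetric matrix*
$$M(R)=mI_L+R\,\nabla\log W(R)^\top$$
*is positive definite on $\mathcal B$. If $F^\circ$ is regular and $G=\partial^{-1}F$, then*
$$\int_{\mathcal B}W\,G^{\circ\top}MG^\circ\,dR\le4\int_{\mathcal B}W\,F^{\circ\top}M^{-1}F^\circ\,dR .$$

### 3.2. Two obstructions

The following statements concern all unbiased estimators. Their proofs are in Appendices A.2 and A.3.

**Proposition 2.** *Suppose $D>N>L$, $p\ge1$ and $p(D-N+1)\ge D-L+1$. Every unbiased estimator $T$ satisfies $\mathbb E_\theta\|T\|^p=\infty$ for every $\theta$.*

**Proposition 3.** *If $N\le L+1$, no unbiased estimator exists.*

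### 3.3. Unbiasedness and moments of $\widetilde A^\star$

**Theorem 1.** *Let $D>L\ge1$.*

1. *An unbiased estimator of $A^\star$ exists if and only if $N\ge L+2$.*
2. *In that case, (4) is the almost surely unique unbiased function of $(S,C,t)$. It has the smallest risk among unbiased estimators, for every convex loss and every $\theta$.*
3. *For $N\ge L+2$, $1\le p\le2$ and any $\theta$,*
$$\mathbb E_\theta\|\widetilde A^\star\|^p<\infty\iff p(D-N+1)<D-L+1 .$$

*In particular, an unbiased estimator with finite variance exists if and only if $2N\ge D+L+2$.*

*Proof.* Proposition 3 gives the necessity of $N\ge L+2$. If $N\ge L+2$ and the moment condition fails for some $p\le2$, then $D\ge2N-L-1>N$, and Proposition 2 applies.

Now assume (1), which holds for $p=1$ as soon as $N\ge L+2$. Fix a column $j$ and write $\Delta=\det(RR^\top)$. If $p=2$, then $m>0$ and we take $\gamma=0$. If $p<2$, condition (1) allows us to choose $\gamma\ge0$ with
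$$-m<2\gamma<(2-p)(D-L+1)/p. \tag{6}$$
Let $\mathcal H=L^2(\mathcal B,\Delta^\gamma\Pi\,dR;\mathbb R^L)$.

*Step 1: a uniform bound.* Since $\nu\ge2$, the function $\kappa$ is nonincreasing. For $n\ge4$, choose a smooth nonincreasing $\kappa_n\le\kappa$, equal to $\kappa$ on $[0,1-2/n]$ and to zero on $[1-1/n,\infty)$. Define $h_n$ from $\kappa_n$ as $h$ was defined from $\kappa$. Put $F_n=-\nabla_{z_j}h_n$ and $G_n=\partial^{-1}F_n$. The profile
$$F_n^\circ=-2\kappa_n'(q_j)\,r_j\prod_{k\ne j}\kappa_n(q_k)$$
is regular. Apply Lemma 1 with $W=\Delta^\gamma/\prod_k(\kappa_n(q_k)+\epsilon)$, for which
$$M=(m+2\gamma)I_L+\sum_k\frac{2|\kappa_n'(q_k)|}{\kappa_n(q_k)+\epsilon}\,r_kr_k^\top .$$
The term $k=j$ shows that $2|\kappa_n'(q_j)|\,r_j^\top M^{-1}r_j\le\kappa_n(q_j)+\epsilon$. Therefore
$$W\,F_n^{\circ\top}M^{-1}F_n^\circ\le2\Delta^\gamma|\kappa_n'(q_j)| .$$
The integral of the right side over $\mathcal B$ is bounded in $n$. Indeed, $\Delta$ is bounded, $\kappa_n=\kappa$ on $[0,1/2]$, and $\kappa_n$ has total variation one. Let $\epsilon\downarrow0$ and use $\kappa_n\le\kappa$. We find that $f_n=G_n^\circ/\Pi$ is bounded in $\mathcal H$.

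*Step 2: from $\mathcal H$ to moments.* We claim that $\mathcal Uf=t_j^{-1/2}S^{1/2}f(R)$ defines a bounded map from $\mathcal H$ to $L^p(\mathbb P_\theta)$. The density of the sample is at most a constant times its density under $(sI,0,sI)$ for $s$ large. So we may assume $A=0$.

Then $S,t,R$ are independent, and $\mathbb E\,t_j^{-1}<\infty$ since $N\ge3$. This settles $p=2$. For $p<2$, Hölder's inequality gives
$$\mathbb E|f(R)|^p\le\big(\mathbb E\,\Delta^\gamma|f(R)|^2\big)^{p/2}\big(\mathbb E\,\Delta^{-\gamma p/(2-p)}\big)^{1-p/2}.$$
For a standard Gaussian matrix, $\Delta$ is a product of independent $\chi^2_D,\dots,\chi^2_{D-L+1}$ variables. Hence $\Delta^{-x}$ is locally integrable when $2x<D-L+1$. The matrix $R$ is bounded and has a bounded density, so the last factor is finite by (6).

*Step 3: the limit.* Along a subsequence, $f_n$ converges weakly in $\mathcal H$ to a profile $f$. On a compact subset of $\mathcal S\times\mathcal Z$, the quantities $S$, $S^{-1}$ and $1/\Delta$ are bounded where $h>0$. Thus $G_n=hS^{1/2}f_n(R)$ converges to $hS^{1/2}f(R)$ as a distribution.

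On the other hand, $h_n\to h$ locally in $L^1$, so $G_n\to-\partial^{-1}\nabla_{z_j}h$ by Proposition 1. Hence (4) is a function, equal to $\mathcal Uf$, and it belongs to $L^p(\mathbb P_\theta)$.

*Step 4: the mean.* For fixed $Z\in\mathcal Z$, all derivatives in $S$ of $F_n$, and so of $G_n$, grow at most polynomially. Integrating $\partial G_n=F_n$ by parts gives
$$\int e^{-\operatorname{tr}(PS)/2}G_n\,dS=P^{-1}\int e^{-\operatorname{tr}(PS)/2}F_n\,dS .$$
Insert this in (3), then integrate by parts in $z_j$ at fixed $S$:
$$\mathbb E_\theta\,\mathcal Uf_n=P^{-1}\,\mathbb E_\theta\big[t_j^{-1/2}F_n/h\big]=P^{-1}b_j\;\mathbb E_\theta[h_n/h].$$
Fubini's theorem applies by Step 2 and because $|F_n|/h\le K_n\|S^{-1/2}\|$, where $\mathbb E\|S^{-1}\|<\infty$ for $\nu\ge2$. Letting $n\to\infty$ yields $\mathbb E_\theta\widetilde A_j^\star=P^{-1}b_j$. Uniqueness and optimality follow from completeness and the Rao–Blackwell theorem. ∎

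## 4. Prediction risk

### 4.1. Comparison with least squares

For $N\ge D+1$, Theorem 1 identifies $\widetilde A^\star$ with the conditional expectation of least squares given $(S,C,t)$. It is thus at least as good as least squares for every convex loss, and it extends to much smaller samples. For the dimensions simulated in [5], where $D=100$, the smallest possible sample sizes are as follows.

| Requirement | Least squares | $\widetilde A^\star$, $L=1$ | $\widetilde A^\star$, $L=2$ | $\widetilde A^\star$, $L=5$ |
|---|---|---|---|---|
| Unbiased | 101 | 3 | 4 | 7 |
| Unbiased, finite variance | 102 | 52 | 52 | 54 |

### 4.2. Dimension proportional to the sample size

One might expect the peak of the least squares risk at $D=N$ to reappear near $D=2N$. The next theorem shows that it does not.

**Theorem 2.** *Fix $L$ and $\Lambda,\rho>0$. Suppose $L<D\le\rho N$ and $\operatorname{tr}(\Gamma A^\top\Sigma^{-1}A)\le\Lambda$.*

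1. *There are $K$ and $N_0$, depending only on $(L,\Lambda,\rho)$, such that for $N\ge N_0$ and $2N\ge D+L+2$,*
$$\Big|\mathbb E\mathcal L(\widetilde A^\star)-\frac DN\operatorname{tr}(\Gamma^{-1}\Sigma^\star)\Big|\le K\Big(\frac1{\sqrt N}+\frac1{2N-D-L-1}\Big).$$
2. *Whether or not $2N\ge D+L+2$, as $N\to\infty$ and uniformly in $D$ and $\theta$,*
$$\mathcal L(\widetilde A^\star)=\frac DN\operatorname{tr}(\Gamma^{-1}\Sigma^\star)+O_{\mathbb P}(N^{-1/2}).$$

The proof is in Appendix A.4. The risk is bounded uniformly in $N\ge N_0$ at $D=2N-L-2$, and one more covariate makes it infinite. By the second statement, rare samples cause this jump: the typical loss obeys the same formula on both sides.

## 5. Conclusion and further discussion

In the inverse regression model with diagonal residual covariance, the sample size needed for unbiasedness depends only on the number of responses. The number of covariates determines which moments an unbiased estimator can have.

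Optimality is claimed only among unbiased estimators, and shrinkage may give a smaller prediction risk. For $p>2$, Proposition 2 still applies, but we have no matching upper bound. The numerical evaluation of (4) for large $L$ and the extension to block-diagonal $\Sigma$ are left for future work.

## Appendix A. Details for the proofs

The constant $K$ may change from line to line.

### A.1. Proof of Lemma 1

Differentiating $W(OR)=W(R)$ at $O=I$ shows that $M$ is symmetric. Fix $Z$ with $ZZ^\top=I_L$, and put
$$R=S^{-1/2}Z,\qquad\omega(S)=(\det S)^{-m/2}W(R).$$
If $S'=S^{1/2}(I+E)S^{1/2}$, then $S'^{-1/2}Z$ equals $(I+E)^{-1/2}R$ up to an orthogonal factor on the left. Hence $\log\omega(S')-\log\omega(S)=-\frac12\operatorname{tr}(ME)+o(\|E\|)$, that is,
$$-\partial\omega=\omega Q,\qquad Q=S^{-1/2}M(R)S^{-1/2}\succ0 .$$

Let $\omega_n=\omega\,\eta(\operatorname{tr}S/n)$, where $\eta$ is smooth, nonincreasing, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Then $-\partial\omega_n\succeq\omega_nQ$, and $\omega_nGG^\top$ is smooth with compact support. Since $\sum_{k,l}\partial_{kl}(G_kG_l)=2G^\top\partial G$, integration by parts gives
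$$\int\omega_nG^\top QG\,dS\le-\int G^\top(\partial\omega_n)G\,dS=2\int\omega_nG^\top F\,dS .$$
By the Cauchy–Schwarz inequality and monotone convergence, $\int\omega\, G^\top QG\le4\int\omega\, F^\top Q^{-1}F$. Substitute (5) and note that $\nu-1-D-m/2=-(D+L+1)/2$. We obtain
$$\int (W G^{\circ\top}MG^\circ)(R)\,\frac{dS}{(\det S)^{(D+L+1)/2}}\le4\int (W F^{\circ\top}M^{-1}F^\circ)(R)\,\frac{dS}{(\det S)^{(D+L+1)/2}} .$$

It remains to integrate over $Z$ with the uniform measure $dZ$ on $\{ZZ^\top=I_L\}$. In polar coordinates $R=H^{1/2}Z$, Lebesgue measure is proportional to $(\det H)^{(D-L-1)/2}dH\,dZ$. For $H=S^{-1}$, we have $dH=(\det S)^{-L-1}dS$ (see [8, Chapter 1] for both Jacobians). Thus $dR$ is proportional to $(\det S)^{-(D+L+1)/2}dS\,dZ$, and the lemma follows. ∎

### A.2. Proof of Proposition 2

*An estimator of $\Sigma^\star$.* Differentiate $\mathbb E_\theta T=P^{-1}B$ with respect to the natural parameter $B$ in (2). This gives $\operatorname{Cov}(T_{kj},C_{lj})=\Sigma^\star_{kl}$. As $\mathbb EC=N\Gamma A^\top$ and $A^\star A\Gamma=\Gamma-\Sigma^\star$,
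$$\mathbb E_\theta[TC^\top]=D\Sigma^\star+N(\Gamma-\Sigma^\star).$$
Hence $H=(TC^\top-S)/(D-N)$ is unbiased for $\Sigma^\star$.

Fix $\theta$ and a unit vector $e\in\mathbb R^L$, and put $s=e^\top\Sigma^\star e$. For small $\xi$ and $U$, unbiasedness of $H$ at $(P+\xi ee^\top,B+U,\Sigma^{-1})$ reads
$$\mathbb E_\theta\Big[e^\top He\,\exp\{-\tfrac\xi2 e^\top Se+\operatorname{tr}U^\top C\}\Big]=\frac s{1+\xi s}\,\mathbb E_\theta\exp\{-\tfrac\xi2 e^\top Se+\operatorname{tr}U^\top C\}.$$
Let $\chi\sim\chi^2_2$ be independent of the sample, so that $\mathbb E\exp(-\xi s\chi/2)=1/(1+\xi s)$. By uniqueness of Laplace transforms of signed measures, every event $E$ determined by $C$ satisfies
$$\mathbb E_\theta[e^\top He;\,E,\ e^\top Se>1]=s\,\mathbb P_\theta(E,\ e^\top Se+s\chi>1)\ge K^{-1}\mathbb P_\theta(E). \tag{7}$$
Here $K$ does not depend on $e$ or $E$, since $s\exp(-1/(2s))$ is bounded below on the unit sphere.

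*Nearly singular values of $C$.* For small $\delta$, take a $\delta$-net $(e_i)$ of the unit sphere with at most $K\delta^{1-L}$ points. Let $E_i$ be the event that $i$ is the first index with $|C^\top e_i|\le2\delta$. Put $E_i'=E_i\cap\{e_i^\top Se_i>1\}$ and $E'=\bigcup_iE_i'$.

Given $\mathbf Y$, the vector $C^\top e_i$ is Gaussian in $\mathbb R^D$ with covariance $(e_i^\top Se_i)\Sigma$. Hence $\mathbb P(E_i')\le K\delta^D$, and
$$\mathbb P(E')\le K\delta^{D-L+1}.$$

Next, consider the samples with $\|\mathbf X\|\le1$, $\|\mathbf Y\|\le1$ and the last column of $\mathbf Y$ within $\delta$ of the span of the others. They have probability at least $K^{-1}\delta^{N-L+1}$. For each of them, the smallest singular value of $\mathbf Y$ is at most $\delta$, so $|C^\top e_i|\le|\mathbf Ye_i|\le2\delta$ for some $i$. Thus $\sum_i\mathbb P(E_i)\ge K^{-1}\delta^{N-L+1}$.

Since $D>N$, we have $e_i^\top He_i\le2\delta\|T\|$ on $E_i'$. Summing (7) over the disjoint events $E_i$ gives $\mathbb E[\|T\|;E']\ge K^{-1}\delta^{N-L}$. By Hölder's inequality,
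$$\mathbb E[\|T\|^p;E']\ge K^{-1}\delta^{\,p(N-L)-(p-1)(D-L+1)}=K^{-1}\delta^{\,D-L+1-p(D-N+1)}\ge K^{-1}.$$
As $\mathbb P(E')\to0$ when $\delta\to0$, the variable $\|T\|^p$ cannot be integrable. ∎

### A.3. Proof of Proposition 3

Suppose that $T$ is unbiased. Observations may be ignored, so we can take $N=L+1$. Let the last $D-L-1$ covariates be independent standard noise, and integrate them out. This reduces the problem to $D=N=L+1$. By sufficiency, we may also assume that $T$ is a function of $(S,C,t)$.

*Identification of $T$.* Let $\check A=(\mathbf X^{-1}\mathbf Y)^\top$ and $\mathbf 1_\epsilon=\mathbf 1\{|\det\mathbf X|>\epsilon\}$. Conditioning on $\mathbf X$ gives, for every $\theta$,
$$\mathbb E_\theta[T-\check A\mathbf 1_\epsilon]=P^{-1}B\;\mathbb E_\theta[1-\mathbf 1_\epsilon].$$
Remove the normalizing constant of (2) and continue analytically in the natural parameter. Write $\mathbb E_0$ for the expectation under $(I,0,I)$. For $e_\xi=\exp \mathrm i\{-\frac12\operatorname{tr}\xi_1S+\operatorname{tr}\xi_2^\top C+\xi_3^\top t\}$ with $\xi_1$ symmetric, we get
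$$\mathbb E_0[(T-\check A\mathbf 1_\epsilon)e_\xi]=(I+\mathrm i\xi_1)^{-1}\mathrm i\xi_2\;\mathbb E_0[(1-\mathbf 1_\epsilon)e_\xi].$$
The right side has norm at most $\|\xi_2\|\,\mathbb P_0(|\det\mathbf X|\le\epsilon)$. By Fourier inversion, for every smooth compactly supported $\varphi$,
$$\mathbb E_0[(T-\check A\mathbf 1_\epsilon)\,\varphi(S,C,t)]\to0\qquad\text{as }\epsilon\to0. \tag{8}$$

Complete the columns of $\mathbf YS^{-1/2}$ into an orthonormal basis of $\mathbb R^N$, depending only on $\mathbf Y$. In this basis, $\mathbf X$ and $\mathbf Y$ become
$$X_u=\begin{pmatrix}S^{-1/2}C\\u^\top\end{pmatrix},\qquad Y_0=\begin{pmatrix}S^{1/2}\\0\end{pmatrix},\qquad u_j=\pm\sqrt{w_j},\quad w_j=t_j-c_j^\top S^{-1}c_j .$$
Under $\mathbb P_0$ and given $(S,C,t)$, the signs are independent and uniform. So (8) implies
$$T^\top=2^{-D}\sum_uX_u^{-1}Y_0$$
almost everywhere on the open set where $S\succ0$, all $w_j>0$ and all $X_u$ are invertible.

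*A pole.* Take a point where $S=I$, the kernel of $C$ is spanned by $(1,\dots,1)^\top$, and $(\sqrt{w_j})_j=(1,\dots,1,L)$. There, $\det X_u$ is a nonzero multiple of $\sum_ju_j$, so it vanishes only for $u=\pm(1,\dots,1,-L)$.

These two sign choices contribute the same term $\operatorname{adj}(X_u)Y_0/\det X_u$, and the other terms are bounded nearby. The numerator is nonzero at our point. Indeed, $X_u$ has rank $L$, and its left kernel is not spanned by the last basis vector because $u\ne0$. The denominator vanishes and has a nonzero derivative in $t_D$.

Thus $T$ has a simple pole along a smooth hypersurface, near which $(S,C,t)$ has a positive continuous density. This contradicts the integrability of $T$. ∎

### A.4. Proof of Theorem 2

The estimator is equivariant under invertible linear maps of $Y$ and rescalings of the covariates. We may therefore take $\Gamma=I_L$ and $\Sigma=I_D$. Then $\sum_k|b_k|^2\le\Lambda$ and $I\preceq P\preceq(1+\Lambda)I$. Below, $N$ is large, $\|\cdot\|_s$ is the $L^s$ norm, and constants depend only on $L,\Lambda,\rho$ and $s$.

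Put $\widehat a_k=S^{-1}c_k$ and $w_k=t_k(1-q_k)$. We use
$$\widetilde b_k=-\frac{\nabla_{z_k}\log h}{\sqrt{t_k}}=(\nu-2)\frac{\widehat a_k}{w_k},\qquad \widetilde P=\partial\log h=(\nu-1-D)S^{-1}+(\nu-2)\sum_k\frac{\widehat a_k\widehat a_k^\top}{w_k}.$$
These are the unbiased estimators of $b_k$ and $P$ provided by [11]. The plan is to show that $\widetilde P^{-1}\widetilde b_j$, suitably truncated, nearly solves the equation defining $\widetilde A_j^\star$.

*Step 1: stability.* Let $\vartheta:\mathcal Z\to(0,1]$ be smooth and invariant under $R\mapsto OR$. Suppose that for some $m_*>0$,
$$mI+(\nu-2)RR^\top+R\,\nabla\log\vartheta^\top\succeq m_*I\quad\text{on }\mathcal B. \tag{9}$$
Let $u=t_j^{-1/2}S^{1/2}f(R)$ for a profile $f$ such that $hu$ is $C^1$, and put $v=\widetilde b_j-\widetilde Pu-\partial u$. We claim that
$$\mathbb E\big[\vartheta(R)\,|\widetilde A_j^\star-u|^2\big]\le4m_*^{-2}\;\mathbb E\big[\operatorname{tr}S\;|S^{1/2}v|^2\big]. \tag{10}$$

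Change variables to $(S,R,t)$ in (3). The measure $\mathbb E[t_j^{-1}\operatorname{tr}S;\,R\in dR]$ equals $\ell_0(R)\Pi(R)\,dR$, where $\ell_0$ is a positive mixture of exponentials of linear forms in $R$. When all $|r_k|\le1$, the exponent in (3) is at most
$$-\tfrac12\operatorname{tr}S-\tfrac12\sum_k\big(\sqrt{t_k}-|S^{1/2}b_k|\big)^2 .$$
So $\ell_0$ is finite, smooth and convex on the product of unit balls. Let $\ell(R)$ be the Haar average of $\ell_0(OR)$. Every contraction is a convex combination of orthogonal matrices. Hence $\ell((I-E)R)\le\ell(R)$ for $0\preceq E\preceq I$, which gives $R\nabla\ell^\top\succeq0$ and $\ell\ge\ell(0)>0$.

Also $R\nabla\log(1/\Pi)^\top=(\nu-2)\sum_kr_kr_k^\top/(1-q_k)\succeq(\nu-2)RR^\top$. The weight $W=\vartheta\ell/\Pi$ therefore has $M\succeq m_*I$. For regular profiles, Lemma 1 gives
$$\int_{\mathcal B}\vartheta\ell\,|G^\circ|^2/\Pi\le4m_*^{-2}\int_{\mathcal B}\ell\,|F^\circ|^2/\Pi. \tag{11}$$

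Regular profiles are dense among those for which the right side is finite: approximate by elements of $C_c^\infty(\mathcal B)$ and average over $O$. Convergence in either norm of (11) implies local $L^1$ convergence of the fields (5). By continuity of $\partial^{-1}$, inequality (11) extends to all these profiles.

Apply it to $G=\sqrt{t_j}\,h\,(\widetilde A_j^\star-u)$, for which $F=\partial G=\sqrt{t_j}\,hv$. Since $|x|^2\le\operatorname{tr}S\,|S^{-1/2}x|^2$, we obtain (10).

*Step 2: moment bounds.* We have $\widehat a_k=b_k+S^{-1/2}g_k$, where the $g_k\sim\mathcal N(0,I_L)$, the $w_k\sim\chi^2_\nu$ and $\mathbf Y$ are all independent. Put $\alpha_k=|b_k|+N^{-1/2}$, so that $\sum_k\alpha_k^2\le K$. For fixed $s\ge2$, standard Wishart and chi-square moments give
$$\|S/N-I\|_s+\|NS^{-1}-I\|_s+\|N/w_k-1\|_s\le KN^{-1/2},\qquad\|\widehat a_k\|_s+\|\widetilde b_k\|_s\le K\alpha_k .$$
Write $\widetilde P-P=(\nu-1)S^{-1}-I+\sum_k\zeta_k$, where
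$$\zeta_k=(\nu-2)\widehat a_k\widehat a_k^\top/w_k-b_kb_k^\top-S^{-1}.$$
Given $\mathbf Y$, the $\zeta_k$ are independent and centered. Moreover $\|\zeta_k\|_s\le K\alpha_kN^{-1/2}$. Burkholder's inequality $\|\sum\zeta_k\|_s^2\le K\sum\|\zeta_k\|_s^2$ yields $\|\widetilde P-P\|_s\le KN^{-1/2}$. The same bound follows for $J-P$, where
$$J=N^{-1}S^{1/2}\widetilde PS^{1/2}=\frac{\nu-1-D}N\,I+\frac{\nu-2}N\sum_k\frac{r_kr_k^\top}{1-q_k}.$$
Let $E$ be the event that $J$ has an eigenvalue outside $[1/2,\Lambda+2]$. Taking $s=12$ gives $\|\mathbf 1_E\|_6\le K/N$.

Finally, put $\Xi=1+\sum_kq_k/(1-q_k)^2$. The variables $y_k=q_k/(1-q_k)=\widehat a_k^\top S\widehat a_k/w_k$ satisfy $\|y_k\|_s\le K\alpha_k^2$. Since $\Xi\le(1+\sum y_k)^2$, we have $\|\Xi\|_s\le K$.

*Step 3: an approximate solution.* Choose $\iota\in C_c^\infty(\mathbb R)$ with $\iota(x)=1/x$ on $[1/2,\Lambda+2]$. By Fourier inversion, the induced map on symmetric matrices is smooth and bounded, with bounded derivative. Set
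$$\beta=S^{1/2}\widetilde b_j=\frac{(\nu-2)\,r_j}{\sqrt{t_j}\,(1-q_j)},\qquad u=N^{-1}S^{1/2}\iota(J)\,\beta .$$
At $S=I$ and fixed $Z$, the first derivatives in $S$ of $r_k$ and $q_k$ are bounded by $K|r_k|$ and $Kq_k$. Those of $J$ and $\beta$ are then bounded by $K\Xi$ and $K\Xi|\beta|$. By equivariance, $|S^{1/2}\partial u|\le K\Xi|\beta|/N$ everywhere. The derivatives of $hu$ are locally $O(h\max_k(1-q_k)^{-3})$, so $hu$ is $C^1$ when $\nu>8$.

Since $S^{1/2}(\widetilde b_j-\widetilde Pu)=(I-J\iota(J))\beta$, it follows that
$$|S^{1/2}v|\le K(\mathbf 1_E+\Xi/N)\,|\beta| .$$
By Step 2 and Hölder's inequality, the right side of (10) is at most $K\alpha_j^2/m_*^2$. As $\iota(P)=P^{-1}$, Step 2 also gives $\|u-P^{-1}\widetilde b_j\|_2\le K\alpha_jN^{-1/2}$. Summing over $j$, with $\widetilde B=(\widetilde b_1,\dots,\widetilde b_D)$,
$$\mathbb E\big[\vartheta(R)\,\|\widetilde A^\star-P^{-1}\widetilde B\|_F^2\big]\le K(m_*^{-2}+N^{-1}). \tag{12}$$

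*Step 4: the leading term.* With $\epsilon_j=\widetilde b_j-b_j$,
$$\mathcal L(P^{-1}\widetilde B)=\sum_j\epsilon_j^\top P^{-1}\epsilon_j+\Big\|P^{-1/2}\sum_j\epsilon_jb_j^\top\Big\|_F^2 .$$
Given $\mathbf Y$, the $\epsilon_j$ are independent and centered, with covariance $\frac{\nu-2}{\nu-4}S^{-1}+\frac2{\nu-4}b_jb_j^\top$. Moreover $\|\epsilon_j\|_4\le KN^{-1/2}$. So the second term has mean $O(1/N)$. The first has conditional mean $D\frac{\nu-2}{\nu-4}\operatorname{tr}(P^{-1}S^{-1})+O(1/N)$ and expected conditional variance $O(1/N)$. Hence
$$\mathbb E\,\big|\mathcal L(P^{-1}\widetilde B)-(D/N)\operatorname{tr}P^{-1}\big|\le KN^{-1/2}. \tag{13}$$

The quantity $\mathcal L(T)^{1/2}$ is a norm of $T-A^\star$, bounded by $(1+\Lambda)\|T-A^\star\|_F$. The first statement of the theorem now follows from (12), (13) and the triangle inequality, with $\vartheta=1$ and $m_*=m$. This choice also proves the second statement when $D\le N$, since then $m\ge N/2$.

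*Step 5: the case $D>N$.* Let $\phi:(0,\infty)\to(0,1]$ be smooth and nondecreasing. Take it proportional to $x^{D/2}$ for $x\le D/N-1/2$, and equal to one for $x\ge D/N-1/4$. Put $\vartheta=\det\phi(RR^\top)$.

The left side of (9) has eigenvalues $m+(\nu-2)x+2x\phi'(x)/\phi(x)$, where $x$ runs over the eigenvalues of $RR^\top$. For $x\le D/N-1/2$, this is at least $m+D=2N-L-1$. Otherwise it is at least $3N/2-K$. So (12) holds with $m_*=N/2$.

It remains to show that $\mathbb P(\vartheta=1)\to1$ uniformly. The set $\mathcal I=\{k:|b_k|^2\le N^{-1/2}\}$ omits at most $\Lambda\sqrt N$ indices. Since $t_k\sim(1+|b_k|^2)\chi^2_N$, a union bound gives $\max_{\mathcal I}t_k\le N(1+o_{\mathbb P}(1))$. Furthermore,
$$\sum_{k\in\mathcal I}t_kr_kr_k^\top=\sum_{k\in\mathcal I}(S^{1/2}b_k+g_k)(S^{1/2}b_k+g_k)^\top\succeq\big(D-O_{\mathbb P}(\sqrt N)\big)I,$$
because $\sum_{\mathcal I}(g_kg_k^\top-I)$ and $S^{1/2}\sum_{\mathcal I}b_kg_k^\top$ are both $O_{\mathbb P}(\sqrt N)$. Thus $RR^\top\succeq(D/N-o_{\mathbb P}(1))I$, and $\vartheta=1$ with probability tending to one. Together with (12) and (13), this proves the second statement. ∎

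## Appendix B. Computation for a univariate response

For $L=1$, we have $\partial^{-1}F(S)=\frac12\int_0^SF(s)\,ds$. The ratio $c_j/t_j$ is the slope of the simple regression of $Y$ on the $j$th covariate, and $q_j=c_j^2/(St_j)$ is their squared uncentered correlation.

For $N\ge4$, the substitution $s=Sv$ in (4) gives
$$\widetilde A_j^\star=\frac{c_j}{t_j}\cdot\frac{N-3}2\int_{\max_kq_k}^1\frac{v^{(N-D-2)/2}}{v-q_j}\prod_{k=1}^D\Big(\frac{1-q_k/v}{1-q_k}\Big)^{(N-3)/2}dv .$$
Each multiple regression coefficient is thus estimated without bias by a positive multiple of the corresponding simple slope.

For $N=3$, we have $h=S^{(1-D)/2}\mathbf 1\{S>\max_kz_k^2\}$. Integrating in $S$ and then differentiating in $z_j$ gives
$$\widetilde A_j^\star=\frac{c_j}{t_j}\;q_j^{-(D-1)/2}\;\mathbf 1\{q_j=\max_kq_k\}.$$
This rule selects the covariate most correlated with the response, inflates its slope, and sets all other coefficients to zero. It is exactly unbiased for the whole vector $A^\star$, in any dimension.

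The moment threshold can be checked by hand in this case. When $A=0$, the $|r_k|$ are independent and uniform on $[0,1]$. For $p\le2$, the moment of order $p$ is then a finite multiple of $\int_0^1r^{p(2-D)}r^{D-1}dr$. It is finite exactly when $p(D-2)<D$, in agreement with (1).
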